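# LLM Capability Certification: Exact Probe Exponents for Retention

Claude

*Autonomous unpublished manuscript*

**Abstract.** An upgraded LLM system is at least as good as its predecessor on every bounded-loss task precisely when its convex capability envelope contains the predecessor's (Liu, 2026). We determine how many evaluations are needed to certify this approximately. On an evaluation slice of dimension $d$, certifying a $1-\delta$ share of the predecessor's capability on all workloads and losses takes exactly $\delta^{-d/2+o(d)}$ adaptive probes. The upper bound is a theorem about arbitrary convex bodies: that many linear optimizations enclose any body between two polytopes that differ by a homothety of ratio $1-\delta$, and the Euclidean ball is the worst case. The proof rests on an affine-invariant inequality that trades Rényi divergence for cross-covariance. On a fixed countable workload, we obtain the exact exponent for binary decisions and for exact-match tasks, and a reverse water-filling law for all bounded losses. These workload laws are unchanged whether an evaluation reveals a complete optimal policy or one sampled loss.

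## 1. Retention as a certification problem

An upgrade can win on every benchmark that was run and lose on a task that was not. Liu [1] identified what excludes this outcome. At a common budget, each system has a closed convex envelope of realizable policies, and dominance on all bounded-loss tasks is equivalent to inclusion of envelopes. An evaluator sees only finitely many tasks, so the criterion becomes usable only through an implication of the form

$$
\boxed{\text{no regression on }m\text{ chosen tasks}}\ \Longrightarrow\ \boxed{\text{almost no regression on any task}}.
$$

The least such $m$ is left open in [1]. For recovery to Hausdorff accuracy $\delta$ on a slice of dimension $d$, radius $R$ and $a$ actions, the bounds there are $(1+8R/\delta)^d$ from above and $c_d(a\delta)^{-(d-1)/2}$ from below. On open-ended workloads the exact answer is given only for envelopes consisting of a single policy.

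This paper makes three contributions. First, Theorem 3 builds from any system a benchmark that encloses its envelope up to relative error $\delta$, using $\delta^{-d/2+o(d)}$ probes. Second, Theorem 4 shows that rerunning this benchmark on a predecessor certifies retention, and that no procedure has a smaller exponent. Third, Theorems 6 and 7 determine the cost of certification on countable workloads for arbitrary envelopes.

## 2. Envelopes and probes in LLM systems

Task states are indexed by $i$ in a finite or countable set, and there are $a\ge2$ actions. A policy is a kernel $\kappa(b\mid i)$. Following [1], a system at budget $s$ is represented by its envelope $C=\widehat{\mathcal F}_s(\mathcal J,M)$, a nonempty compact convex set of policies. Every such set occurs: take the identity interface, executable class $C$ and zero cost. We write $C_1$ for the predecessor and $C_2$ for the successor.

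A task $(Q,\ell)$ with $0\le\ell\le1$ and workload $q=(p_i)$, its state marginal, has the *gain table* $u_{ib}=1-\mathbb E[\ell(b,Y)\mid X=i]$. Its risk is

$$
\mathcal L_{Q,\ell}(\kappa)=1-\sum_{i,b}p_i\,u_{ib}\,\kappa(b\mid i),
\qquad
\mathcal R_j^*(Q,\ell)=\min_{\kappa\in C_j}\mathcal L_{Q,\ell}(\kappa).
$$

Every table with entries in $[0,1]$ arises by taking $Y=X$.

**Definition 1 (Probes).** A *policy probe* submits a task to a system and receives an optimal policy in its envelope, with ties broken arbitrarily. An *episode* submits a task and receives only the loss of an optimal policy on one fresh instance.

A policy probe can simulate an episode. Procedures may be adaptive and randomized, and we count their worst-case number of probes. Computation between probes is unrestricted. Logarithms are natural, and $K$ denotes a universal constant that may change between occurrences.

On a slice with $n$ states, the policies form a polytope $\mathcal K$ of dimension $d=n(a-1)$, which we place in $\mathbb R^d$. Up to positive scaling and an additive constant, every linear functional is the gain of a task. A policy probe is therefore a vector $v$, answered by a maximizer $y$ of $\langle v,\cdot\rangle$ on $C$. A transcript $(v_j,y_j)$ determines inner and outer bodies

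$$
I=\operatorname{conv}\{y_j\}\ \subseteq\ C\ \subseteq\ O=\{x:\langle v_j,x-y_j\rangle\le0\text{ for all }j\}.
$$

## 3. Workload-free limits of certification

### 3.1 The exact exponent

The retention criterion of [1] ranges over all workloads and all scales of loss. The following relaxation keeps both quantifiers.

**Definition 2 (Relative retention).** For $0<\delta<1$, the successor *$\delta$-retains* the predecessor if $(1-\delta)C_1+\delta o\subseteq C_2$ for some baseline policy $o\in C_2$. By separation, this is equivalent to

$$
\mathcal R_2^*(Q,\ell)\le(1-\delta)\,\mathcal R_1^*(Q,\ell)+\delta\,\mathcal L_{Q,\ell}(o)\qquad\text{for every task.}
$$

A *retention test* probes both systems. With probability at least $2/3$, it must accept when $C_1\subseteq C_2$ and reject when $\delta$-retention fails. Let $m(d,\delta)$ be the least number of policy probes of such a test on the slice.

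Thus the successor keeps a $1-\delta$ share of the predecessor's advantage over one fixed baseline on every task. Put

$$
\mathsf P(d,\delta)=\exp\left[\left(\sqrt{\tfrac d2\log\tfrac1\delta}+K\sqrt{\log\tfrac{2d}\delta}\right)^{2}\right].
$$

**Theorem 3 (Universal envelope sandwich).** *For every $d\ge1$ and $0<\delta<1$ there is a deterministic adaptive procedure with the following property. On any nonempty compact convex $C\subset\mathbb R^d$, it makes at most $\mathsf P(d,\delta)$ policy probes and returns $o\in I$ such that*

$$
(1-\delta)\,O+\delta o\ \subseteq\ I\ \subseteq\ C\ \subseteq\ O. \tag{1}
$$

**Theorem 4 (Exact cost of certified retention).** *For $d\ge2$ and $0<\delta<1$,*

$$
\tfrac13\,\delta^{-(d-1)/2}\ \le\ m(d,\delta)\ \le\ 2\,\mathsf P(d,\delta).
$$

*Hence $m(d,\delta)=\delta^{-d/2}e^{O(\sqrt{d\log d})}$ for fixed $\delta$. More generally,*

$$
\log m(d,\delta)=(1+o(1))\,\frac d2\log\frac1\delta
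\qquad\text{whenever }\ \frac{(1-\delta)d}{\log d}\to\infty .
$$

All proofs are in Appendix Module I.

> **Takeaway.** Each dimension of the slice multiplies the cost of certification by $\delta^{-1/2}$. No envelope is exponentially harder to certify than a Euclidean ball.

**Regression-suite interpretation.** The optimal test is an ordinary regression suite. It is generated from the successor alone, and the upgrade passes if it loses to the predecessor on none of its tasks. One suite serves all predecessors. Applied to the predecessor instead, Theorem 3 returns a fallback library: any successor that can realize the policies $y_j$ is $\delta$-retaining.

**Two consequences.** Inclusion (1) puts $I$ and $O\cap\mathcal K$ within Hausdorff distance $2R\delta$, so adaptive use of the returned policies asymptotically halves the exponent in the upper bound of [1]. At the other extreme, the largest share $1-\delta$ that polynomially many probes can certify has order $(\log d)/d$.

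### 3.2 Why no envelope is harder than a ball

Call $(u,x)$ a *suspected regression* if $x$ is a policy that the transcript has not excluded and $u$ is a task on which $x$ beats every returned policy. A probe $v$ with answer $y$ is measured against such a pair by

$$
G_{v,y}(u,x)=\langle u-v,\,x-y\rangle .
$$

Either the probe excludes $x$, or

$$
\langle v,x-y\rangle\le0,\quad\text{in which case}\quad \langle u,x-y\rangle\le G_{v,y}(u,x). \tag{2}
$$

For a law $\sigma$ on pairs, write $\operatorname{cov}(\sigma)=\mathbb E_\sigma\langle u,x\rangle-\langle\mathbb E_\sigma u,\mathbb E_\sigma x\rangle$. Probing the average task $v=\mathbb E_\sigma u$ gives

$$
\mathbb E_\sigma G_{v,y}=\operatorname{cov}(\sigma)\qquad\text{for every answer }y. \tag{3}
$$

The unknown envelope does not appear on the right. The evaluator therefore needs only to find a large subpopulation of suspected regressions with small covariance. Let $D_{1+\gamma}(\sigma\|\pi)=\gamma^{-1}\log\sum\sigma^{1+\gamma}\pi^{-\gamma}$ denote Rényi divergence.

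**Lemma 5 (Covariance contraction).** *Let $\pi$ be a finitely supported law on $\mathbb R^d\times\mathbb R^d$ with $\operatorname{cov}(\pi)\le c_0$, where $c_0\ge1$. For every $\gamma>0$ there is a law $\sigma\ll\pi$ with*

$$
\operatorname{cov}(\sigma)\le1,\qquad D_{1+\gamma}(\sigma\|\pi)\le(1+\gamma)\,\frac d2\log c_0 .
$$

The lemma involves no norm, volume or symmetry. This is why the rate for the ball holds for every body.

## 4. Workload-relative limits of certification

Fix a finite or countable workload with $p_1\ge p_2\ge\cdots>0$, and let $N_q(\eta)$ be the least $N$ with $\sum_{i>N}p_i\le\eta$. An *additive test* at tolerance $\delta\in(0,1)$ must accept when $C_1\subseteq C_2$. It must reject when some task with workload $q$ and loss in $[0,1]$ has $\mathcal R_2^*>\mathcal R_1^*+\delta$. Both requirements must hold with probability at least $2/3$.

Let $m_q(\delta)$ be the least number of probes of such a test. **The bounds in this section hold for both kinds of probe.** The lower bounds allow policy probes with any workload, and the upper bounds use only episodes drawn from $q$.

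### 4.1 The exact workload exponent

An *exact-match task* has $\ell(b,y)=\mathbf 1\{b\ne y\}$, with labels in the action set. The rows of its gain table are arbitrary points of the simplex $\Delta_a$. Define $m_q^{\rm em}(\delta)$ as above, with rejection required only for regressions on exact-match tasks. Probes remain unrestricted.

When $a=2$, every row in $[0,1]^2$ differs from a point of $\Delta_2$ by a constant. Hence $m_q^{\rm em}=m_q$ for binary actions, the setting of the workload-tail theorem of [1].

For $t\ge0$, let $\varphi(t)$ be defined by the value of a one-state game:

$$
e^{-\varphi(t)}
=\min_\mu\max_{y\in\Delta_a}\int e^{-t|z-y|^2}\mu(dz)
=\max_\rho\min_{z\in\Delta_a}\int e^{-t|z-y|^2}\rho(dy). \tag{4}
$$

Here $\mu,\rho$ range over laws on $\Delta_a$, and the two expressions agree by the minimax theorem. Set

$$
\Phi(\theta)=\sum_i\varphi(\theta p_i),
\qquad
\mathsf E_q(\delta)=\sup_{\theta\ge0}\,\{\Phi(\theta)-\theta\delta\}.
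$$

**Theorem 6 (Exact workload exponent).** *For every $a\ge2$ and $0<\varepsilon<1/10$ there is $K_{a,\varepsilon}$ such that, for all $q$ and $\delta$,*

$$
\mathsf E_q\big((1+\varepsilon)\delta\big)-\log\frac6{\varepsilon\delta}
\ \le\ \log m_q^{\rm em}(\delta)\ \le\
(1+\varepsilon)\,\mathsf E_q\big((1-10\varepsilon)\delta\big)+K_{a,\varepsilon}\log\frac{2N_q(\varepsilon\delta)}\delta .
$$

### 4.2 All bounded losses

For $0<\delta<1$, let the water level $\lambda$ solve $\sum_i\min(p_i,\lambda)=\delta$, and put

$$
\mathsf W_q(\delta)=\frac12\sum_i\log_+\frac{p_i}\lambda .
$$

Set $\mathsf W_q(\delta)=0$ for $\delta\ge1$. This is the rate–distortion function of a Gaussian source whose variances are the workload masses.

**Theorem 7 (Water-filling law).** *For all $a\ge2$, $q$ and $\delta$,*

$$
(a-1)\,\mathsf W_q(70\delta)-\log\frac6\delta
\ \le\ \log m_q(\delta)\ \le\
(a-1)\,\mathsf W_q(\delta/K)+K\log\frac2\delta .
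$$

*With probability at least $5/6$, the procedure behind the upper bound also predicts the successor's optimal risk to within $\delta$, simultaneously on all tasks with workload $q$ and loss in $[0,1]$.*

**Corollary 8 (Evaluation scaling laws).** *Fix $a$.*

1. *For the uniform workload on $n\to\infty$ states and fixed $\delta$,*
$$n^{-1}\log m_q^{\rm em}(\delta)\to\sup_{t\ge0}\{\varphi(t)-t\delta\}.$$
2. *If $p_i\sim c\,i^{-\alpha}$ with $\alpha>1$, put $A=\int_0^\infty\varphi(x^{-\alpha})\,dx$. As $\delta\to0$,*
$$
\log m_q^{\rm em}(\delta)\sim(\alpha-1)\Big(\frac A\alpha\Big)^{\frac\alpha{\alpha-1}}\Big(\frac c\delta\Big)^{\frac1{\alpha-1}},
\qquad
\log m_q(\delta)=\Theta\big(\delta^{-\frac1{\alpha-1}}\big).
$$
3. *If $p_i=\Theta(e^{-\beta i})$ with $\beta>0$, then $\log m_q(\delta)\sim\frac{a-1}{4\beta}\log^2\frac1\delta$ as $\delta\to0$.*

**One policy versus an envelope.** On a power-law workload, the single-policy error of [1] decays as $m^{-(\alpha-1)}$. For a general envelope, the best certifiable tolerance decays only as $(\log m)^{-(\alpha-1)}$. A system that can adapt its policy to the task is exponentially more expensive to evaluate.

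## 5. Resulting measurement system

| Guarantee | Logarithm of the probe count | Precision |
|---|---|---|
| Relative, all workloads and losses | $\frac d2\log\frac1\delta$ | exact to leading order |
| Additive, binary or exact-match | $\mathsf E_q(\delta)$ | factors $1\pm O(\varepsilon)$ and logarithmic terms |
| Additive, all bounded losses | $(a-1)\mathsf W_q(\delta)$ | a universal factor in $\delta$ and logarithmic terms |

These laws are worst cases over envelopes and assume that probes elicit optimal behavior. For $a\ge3$, we do not determine the sharp constant in the last row for general workloads.

## 6. Related work

The nearest lines are polytope approximation [2–6], oracle complexity for convex bodies [7–10], estimation from support functions [11, 12], and entropy-efficient reduction of correlations [13, 14]. Appendix Module II compares the theorems and records the origin of each borrowed technique.

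## 7. Conclusion

Envelope inclusion specifies what an upgrade must retain, and the results above give the price of verifying it. Across all workloads, the price is $\delta^{-d/2+o(d)}$ probes, attained by an adaptively built regression suite. On a fixed workload, its logarithm is a rate–distortion function of the workload masses. Any substantially cheaper guarantee must use structure beyond convexity of the envelope.

---

# Appendix Module I. Proofs of main-text results

Write $h_C(u)=\max_{x\in C}\langle u,x\rangle$, and let $B$ be the Euclidean unit ball.

## A. Covariance contraction

**Proof of Lemma 5.** If $\operatorname{cov}(\pi)\le1$, take $\sigma=\pi$. Otherwise fix $\Lambda>(1+\gamma)d/2$, and let $\sigma$ minimize

$$
\Psi(\sigma)=\Lambda\log\operatorname{cov}(\sigma)+D_{1+\gamma}(\sigma\|\pi)
$$

over the compact set $\{\sigma\ll\pi:\operatorname{cov}(\sigma)\ge1\}$. We show that $\operatorname{cov}(\sigma)=1$. Then $D_{1+\gamma}(\sigma\|\pi)\le\Psi(\pi)\le\Lambda\log c_0$, and the lemma follows by compactness as $\Lambda\downarrow(1+\gamma)d/2$.

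Suppose that $c:=\operatorname{cov}(\sigma)>1$. Work on the support of $\sigma$, with all expectations under $\sigma$, and translate so that $\mathbb Eu=\mathbb Ex=0$. Define

$$
f=\langle u,x\rangle,\qquad
w=\frac{(\sigma/\pi)^\gamma}{\mathbb E(\sigma/\pi)^\gamma},\qquad
S(\xi)=\langle\mathbb E[\xi u],\mathbb E[\xi x]\rangle .
$$

Thus $\mathbb Ef=c$, $\mathbb Ew=1$ and $w>0$. If $\mathbb E\xi=0$, then $\sigma_t=(1+t\xi)\sigma$ is feasible for small $|t|$, and

$$
\operatorname{cov}(\sigma_t)=c+t\,\mathbb E[f\xi]-t^2S(\xi),
$$
$$
D_{1+\gamma}(\sigma_t\|\pi)=D_{1+\gamma}(\sigma\|\pi)+\gamma^{-1}\log\mathbb E\big[w(1+t\xi)^{1+\gamma}\big].
$$

*First variation.* The function $\frac\Lambda cf+\frac{1+\gamma}\gamma w$ is orthogonal to every mean-zero $\xi$, so it is constant. Hence

$$
f=c+b-bw,\qquad b=\frac{c(1+\gamma)}{\gamma\Lambda}>0. \tag{5}
$$

*Second variation.* Minimality gives

$$
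0\le-\frac{2\Lambda}cS(\xi)-\frac\Lambda{c^2}(\mathbb E[f\xi])^2+(1+\gamma)\mathbb E[w\xi^2]-\frac{(1+\gamma)^2}\gamma(\mathbb E[w\xi])^2 .
$$

Put $\lambda=(1+\gamma)c/(2\Lambda)$, so that $\lambda<c/d$. Since $(1+\gamma)/\gamma\ge1$,

$$
S(\xi)\le\lambda\big(\mathbb E[w\xi^2]-(\mathbb E[w\xi])^2\big).
$$

Both sides are unchanged when a constant is added to $\xi$, so this holds for every $\xi$. All eigenvalues of the quadratic form $S$ on $L^2(w\sigma)$ are therefore at most $\lambda$.

*Trace.* The form $S$ vanishes on the subspace $\{\mathbb E[\xi u]=0\}$, which has codimension at most $d$. It thus has at most $d$ positive eigenvalues, and $\operatorname{tr}S\le d\lambda<c$. On the other hand, compute the trace in the orthonormal basis $\mathbf 1_\omega/\sqrt{w_\omega\sigma_\omega}$ indexed by the atoms. By (5) and Jensen's inequality,

$$
\operatorname{tr}S=\mathbb E[f/w]=(c+b)\,\mathbb E[1/w]-b\ge c .
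$$

This is a contradiction. ∎

## B. Eliminating suspected regressions

Let $U,X$ be compact convex sets with $|G_{v,y}(u,x)|\le b$ for all $u,v\in U$ and $x,y\in X$. Let $\sigma$ be a law on $U\times X$ with $\operatorname{cov}(\sigma)\le c$, where $c\ge0$, and put $v=\mathbb E_\sigma u$. By (3) and Markov's inequality applied to $G_{v,y}+b$,

$$
\sigma\{G_{v,y}\le c+\eta\}\ge\frac\eta{b+c+\eta}\qquad\text{for all }y\in X,\ \eta>0. \tag{6}
$$

Given a threshold $\tau$, call a pair *resolved* once $G_{v_j,y_j}(u,x)\le\tau$ for some probe $j$.

**Lemma 9 (Entropy elimination).** *Let $\Omega\subset U\times X$ be finite, let $\Pi$ be a compact convex set of laws on $\Omega$, and let $0<p<1$. Suppose each $\pi\in\Pi$ admits $v\in U$ with $\pi\{G_{v,y}\le\tau\}\ge p$ for all $y\in X$. Then, against arbitrary answers in $X$, at most $\min\{|\Omega|,\,1+p^{-1}\log|\Omega|\}$ probes ensure that no law in $\Pi$ is supported on unresolved pairs.*

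**Proof.** Let $\Pi_j$ consist of the laws in $\Pi$ supported on pairs unresolved after $j$ probes. While $\Pi_j$ is nonempty, let $\pi_j$ maximize Shannon entropy $H$ on it, and submit the probe supplied for $\pi_j$. Each probe resolves a new pair, which gives the bound $|\Omega|$.

For $\sigma\in\Pi_j$, the derivative of $H$ at $\pi_j$ in the direction of $\sigma$ is nonpositive. This forces $\sigma\ll\pi_j$ and

$$
H(\sigma)+\mathrm{KL}(\sigma\|\pi_j)\le H(\pi_j).
$$

The law $\pi_{j+1}$ belongs to $\Pi_j$ and lives on a set of $\pi_j$-mass at most $1-p$. Hence $\mathrm{KL}(\pi_{j+1}\|\pi_j)\ge p$. It follows that $0\le H(\pi_j)\le\log|\Omega|-jp$ whenever $\Pi_j\neq\varnothing$. ∎

## C. Proof of Theorem 3

**Step 1: rounding.** Obtain a point $y_0\in C$ from any probe. Repeat the following $d$ times. Choose a unit $v$ orthogonal to the differences $y_j-y_0$ recorded so far and to all directions already found constant on $C$, and probe $\pm v$. If $\langle v,\cdot\rangle$ is not constant on $C$, record $v$ as the next $v_i$, and record as $y_i$ the answer maximizing $b_i=|\langle v,y_i-y_0\rangle|$.

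This yields a simplex of some dimension $r\le d$ whose affine hull contains $O$. If $r=0$ we are done. In the coordinates $\langle v_i,x-y_0\rangle$ on this hull, the edge matrix of the simplex is triangular, so its volume is $\prod b_i/r!$. The volume of $C$ is at most $2^r\prod b_i$.

Now probe both signs of each barycentric coordinate of the simplex. If an answer has a coordinate of absolute value greater than $2$, substitute it for the corresponding vertex and repeat. Each substitution more than doubles the volume, so the process ends after $O(d^2\log2d)$ probes. At that point all barycentric coordinates lie in $[-2,2]$ on $O$.

Choose affine coordinates on the hull in which the simplex is regular, centered at $0$, and has inradius $1$. Its vertices have norm $r$. From now on,

$$
B\subseteq I\subseteq C\subseteq O\subseteq\varrho B,\qquad\varrho=4d^2 .
$$

We work in this hull, where Lemma 5 applies because $r\le d$.

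**Step 2: one phase.** Set

$$
\varepsilon=\frac\delta{20d},\qquad\delta'=\delta-10\varepsilon,\qquad\beta=\delta-5\varepsilon .
$$

Let $I_t,O_t$ be the bodies at the start of phase $t$. Take $U=\varepsilon^{-1}B$ and $X=O_t$, so that $|G|\le4\varrho/\varepsilon$. Let $\Omega\subset U\times X$ be a product of nets of mesh $\varepsilon^2/(4\varrho)$, with $\log|\Omega|\le Kd\log(2d/\delta)$. Replacing a pair by its nearest net pair changes every $G_{v,y}$ with $(v,y)\in U\times X$ by at most $\varepsilon$. Define

$$
\Pi=\{\pi\text{ on }\Omega:\ \mathbb E_\pi\langle u,x-o\rangle\le1/\delta'\text{ for all }o\in X\},\qquad\tau=1+\varepsilon .
$$

We verify the hypothesis of Lemma 9. Put

$$
A=\frac d2\log\frac1{\delta'},\qquad L=\log\frac{6\varrho}{\varepsilon^2},\qquad\gamma=\sqrt{L/A}.
$$

For $\pi\in\Pi$, the choice $o=\mathbb E_\pi x$ shows that $\operatorname{cov}(\pi)\le1/\delta'$. Lemma 5 gives $\sigma$ with $\operatorname{cov}(\sigma)\le1$ and $D_{1+\gamma}(\sigma\|\pi)\le(1+\gamma)A$. Take $v=\mathbb E_\sigma u$. For every $y\in X$, (6) shows that the event $F=\{G_{v,y}\le\tau\}$ has $\sigma(F)\ge e^{-L}$. By Hölder's inequality,

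$$
\pi(F)\ge\sigma(F)^{1+1/\gamma}\,e^{-D_{1+\gamma}(\sigma\|\pi)}\ge e^{-(\sqrt A+\sqrt L)^2}=:p .
$$

The phase consists of running Lemma 9, starting with all pairs unresolved. At its end, every law on the unresolved pairs has $\mathbb E\langle u,x-o\rangle>1/\delta'$ for some $o\in X$. By the minimax theorem there is a single $o_t\in O_t$ with

$$
\langle u,x-o_t\rangle\ge1/\delta'\quad\text{for every unresolved }(u,x)\in\Omega. \tag{7}
$$

If no pair is unresolved, take any $o_t\in O_t$.

**Step 3: what a phase achieves.** We claim that for every unit vector $\nu$,

$$
g:=h_{O_{t+1}}(\nu)-h_{I_{t+1}}(\nu)\le2\varepsilon+\beta\big(h_{O_t}(\nu)-\langle\nu,o_t\rangle\big). \tag{8}
$$

The last bracket is nonnegative, so assume $g>2\varepsilon$. Let $x$ maximize $\langle\nu,\cdot\rangle$ on $O_{t+1}$, and put $u=(1+3\varepsilon)\nu/g\in U$. By (2), every probe $j$ of the phase satisfies

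$$
G_{v_j,y_j}(u,x)\ge\langle u,x-y_j\rangle\ge1+3\varepsilon .
$$

The net pair nearest to $(u,x)$ is therefore unresolved. Since $\langle u,x-o_t\rangle=G_{0,o_t}(u,x)$, inequality (7) gives

$$
\langle u,x-o_t\rangle\ge\frac1{\delta'}-\varepsilon\ge\frac{1-\varepsilon}{\delta'} .
$$

Thus $g\le\delta'\frac{1+3\varepsilon}{1-\varepsilon}\langle\nu,x-o_t\rangle$. The coefficient is at most $\delta'(1+5\varepsilon)\le\beta$, and $x\in O_t$. This proves (8).

**Step 4: averaging the baselines.** Run $T=\lceil\varrho/\varepsilon\rceil$ phases, ending with $I=I_T$ and $O=O_T$. The numbers $h_t=h_{O_t}(\nu)$ are nonincreasing and lie in $[0,\varrho]$. By (8),

$$
h_I(\nu)\ge(1-\beta)h_O(\nu)-\beta(h_t-h_{t+1})+\beta\langle\nu,o_t\rangle-2\varepsilon .
$$

Average over $t=0,\dots,T-1$, and let $\bar o$ be the mean of the $o_t$. The differences telescope and cost at most $\varrho/T\le\varepsilon$. Hence

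$$
(1-\beta)O+\beta\bar o\subseteq I+3\varepsilon B\subseteq(1+3\varepsilon)I .
$$

We have $(1-\beta)/(1+3\varepsilon)\ge1-\delta$ and $0\in O$. Therefore $(1-\delta)O+z\subseteq I$ for some vector $z$. The contraction $x\mapsto(1-\delta)x+z$ maps $I$ into itself, so its fixed point $o=z/\delta$ lies in $I$. This is (1).

**Step 5: the count.** Since $\delta'=\delta(1-\frac1{2d})$, we have $A\le\frac d2\log\frac1\delta+\frac12$. Also $L\le K\log(2d/\delta)$. The total number of probes is at most

$$
Kd^2\log2d+T\big(1+p^{-1}\log|\Omega|\big)\le(2d/\delta)^Ke^{(\sqrt A+\sqrt L)^2}.
$$

This is at most $\mathsf P(d,\delta)$ for a suitable universal constant in its definition. ∎

## D. Proof of Theorem 4

**Upper bound.** Run Theorem 3 on $C_2$ and repeat its probes on $C_1$. Accept if $h_{C_1}(v_j)\le h_{C_2}(v_j)$ for all $j$. Inclusion leads to acceptance. Acceptance implies $C_1\subseteq O$, so $(1-\delta)C_1+\delta o\subseteq I\subseteq C_2$, with $o\in C_2$.

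**Lower bound.** Choose coordinates in which $B\subseteq\mathcal K$. Fix $r>0$ with $r^2<1-\delta$, and put $C_0=rB$. For a uniformly random unit vector $z$, define

$$
C_z^+=\operatorname{conv}(C_0\cup\{\pm z\}),\qquad C_z^-=C_0\cap\{x:|\langle z,x\rangle|\le r^2\}.
$$

Their widths in direction $z$ are $2$ and $2r^2$. Thus $C_z^-$ does not $\delta$-retain $C_z^+$.

A unit probe $v$ with $|\langle v,z\rangle|<r$ has the same unique answer $rv$ on all three bodies. Let the zero probe be answered by $0$. The variable $\langle v,z\rangle^2$ has law $\mathrm{Beta}(\frac12,\frac{d-1}2)$, which is stochastically smaller than $\mathrm{Beta}(1,\frac{d-1}2)$. Hence

$$
\Pr\{|\langle v,z\rangle|\ge r\}\le(1-r^2)^{(d-1)/2}.
$$

Run an $m$-probe test on $(C_0,C_0)$ and on $(C_z^+,C_z^-)$ with the same random seed. The probes of the first run are independent of $z$, so the transcripts differ with probability at most $m(1-r^2)^{(d-1)/2}$. The acceptance probabilities differ by at least $1/3$. Let $r^2\uparrow1-\delta$.

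The asymptotic statements follow from the two bounds and $\log(1/\delta)\ge1-\delta$. ∎

## E. Two reductions for a fixed workload

Call the first $N$ states the *head*, and let $T_N=\sum_{i>N}p_i$. Represent a policy by $x_{ib}=p_i\kappa(b\mid i)$ for $i\le N$, and let $X$ be the set of all such vectors. The head gain is $\langle u,x\rangle$, and $\|x\|_1\le1$.

**Lemma 10 (Certification from low-covariance events).** *Let $U\subseteq[0,1]^{N\times a}$ be compact and convex, let $c,\eta\in(0,1)$, and let $J\ge1$. Suppose every finitely supported law on $U\times X$ has an event of probability at least $1/J$ whose conditional law has covariance at most $c$. Then $J(2Na/\eta)^K$ episodes suffice for an additive test at tolerance $c+7\eta+T_N$, over all tasks whose head table lies in $U$. The procedure succeeds with probability at least $5/6$, and also predicts the successor's optimal risks on these tasks to that tolerance.*

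**Proof.** Identify $C_1,C_2$ with their images in $X$, and write $h_1,h_2$ for their support functions.

*Simulating a policy probe.* Given $v\in U$, put $t=\eta/2$, let $\zeta$ be uniform on $[-1,1]^{Na}$, and define $y^*=\mathbb E\,\nabla h_2(v+t\zeta)$. The gradient exists almost everywhere, lies in $C_2$, and is $2t$-optimal for $v$. Hence $y^*\in C_2$ is $\eta$-optimal for $v$. Integrating along coordinate $k$ gives

$$
y^*_k=\frac1{2t}\,\mathbb E\big[h_2(v+t\zeta^{k+})-h_2(v+t\zeta^{k-})\big],
$$

where $\zeta^{k\pm}$ is $\zeta$ with its $k$th entry replaced by $\pm1$.

For $v'$ with entries in $[-1,2]$, submit the table equal to $(1+v')/3$ on the head and to $1/3$ elsewhere. Its optimal gain is $(1+h_2(v'))/3$, so one episode gives a bounded unbiased estimate of $h_2(v')$. The same holds for $h_1$. By Hoeffding's inequality and projection onto $X$, a total of $(2Na/\eta)^K\log(2/\alpha)$ episodes yields $y\in X$ and $\widehat h_1(v)$ with

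$$
\|y-y^*\|_1\le\eta,\qquad|\widehat h_1(v)-h_1(v)|\le\eta,
$$

except with probability $\alpha$.

*The test.* Here $|G|\le2$. Choose a net $\Omega\subset U\times X$ that approximates every $G_{v,y}$ to within $\eta$, with $\log|\Omega|\le KNa\log(2Na/\eta)$. By (6), Lemma 9 applies to the set of all laws on $\Omega$, with $\tau=c+\eta$ and $p=\eta/(4J)$. Run it with the simulated answers and $\alpha=1/(6|\Omega|)$. All estimates are accurate with probability at least $5/6$, which we now assume.

At the end every net pair is resolved. Thus each $(u,x)\in U\times X$ has an index $j$ with

$$
\langle u,x-y_j\rangle\le c+2\eta+\langle v_j,x-y_j\rangle. \tag{9}
$$

Accept if $\widehat h_1(v_j)\le\langle v_j,y_j\rangle+3\eta$ for all $j$. Since $h_2(v_j)\le\langle v_j,y_j\rangle+2\eta$, inclusion leads to acceptance.

After acceptance, the last term of (9) is at most $4\eta$ for $x\in C_1$. As $\langle u,y_j\rangle\le h_2(u)+\eta$, we get $h_1(u)\le h_2(u)+c+7\eta$. Taking $x\in C_2$ in (9) shows that $\max_j\langle u,y_j\rangle$ is within $c+4\eta$ of $h_2(u)$. In both statements the tail adds at most $T_N$. ∎

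**Lemma 11 (Hidden regression).** *Let $Z$ be a compact convex subset of a Euclidean unit ball, with $0\in Z$. Suppose there are tasks $u_z$ and policies $\kappa_y$, indexed by $Z$, with $\kappa_y$ affine in $y$, such that the gain of $\kappa_y$ on $u_z$ is $(z,y)$ plus a constant. Let $\delta,\eta\in(0,1)$. Suppose a law $\mu$ on $Z$ satisfies*

$$
\mu\{z:\|z-y\|^2\le\delta+\eta\}\le\beta\qquad\text{for all }y\in Z .
$$

*Then an additive test at tolerance $\delta$, for a task class containing the $u_z$ and the exact-match tasks, needs at least $\eta/(6\beta)$ policy probes.*

**Proof.** At least one probe is needed to tell two different constant policies apart, so assume $\beta\le1/2$. The set $\{z\in Z:\|z\|^2>\delta+\eta\}$ has mass at least $1/2$. It is covered by at most $1/\eta$ shells

$$
F=\{z\in Z:\ r^2+\delta<\|z\|^2\le r^2+\delta+\eta\},\qquad r^2\in\{\eta,2\eta,\dots\}.
$$

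Fix a shell with $\mu(F)\ge\eta/2$, and draw $z$ from $\mu(\cdot\mid F)$. Identifying $y$ with $\kappa_y$, put

$$
C_0=Z\cap rB,\qquad C_z^+=\operatorname{conv}(C_0\cup\{z\}),\qquad C_z^-=C_0\cap\{y:(z,y)\le r^2\}.
$$

On task $u_z$, the envelope $C_z^+$ beats $C_z^-$ by at least $\|z\|^2-r^2>\delta$.

Fix an answering rule for $C_0$. Let $y$ be its answer to some probe, and suppose $\|z-y\|^2>\delta+\eta$. Then

$$
2(z,y)=\|z\|^2+\|y\|^2-\|z-y\|^2<2r^2 .
$$

So $y$ belongs to $C_z^-$ and is optimal there. Moreover, $y+t(z-y)\in C_0$ for small $t>0$. This is clear if $\|y\|<r$, and it follows from $(y,z-y)<0$ if $\|y\|=r$. Optimality of $y$ in $C_0$ then shows that $z$ does no better than $y$ on the probe. Hence $y$ is optimal in $C_z^+$ as well.

Let $C_z^\pm$ copy the answer of $C_0$ whenever it is optimal for them. Coupling the runs on $(C_0,C_0)$ and $(C_z^+,C_z^-)$ as in Section D gives $1/3\le m\beta/\mu(F)$. ∎

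## F. Proof of Theorem 6

The function $\varphi$ is nondecreasing and is positive for $t>0$. In (4), take $\rho$ to be the point mass at the barycenter, or uniform on a $t^{-1/2}$-net. This gives

$$
\varphi(t)\le\min\{t,\ 1+a\log(1+2\sqrt t)\}. \tag{10}
$$

By dominated convergence $\Phi(\theta)=o(\theta)$, so $\mathsf E_q$ is finite at positive arguments. On $\Delta_a^N$ use the norm $\|z\|^2=\sum_{i\le N}p_i|z_i|^2$ and its inner product.

**Lower bound.** A point of $\Delta_a^N$ specifies both a head policy and a head label distribution. Off the head, fix an action and use uniform labels. Translate the barycenter to the origin. It is orthogonal to all differences of points, so the translation changes the inner product only by a constant. Lemma 11 therefore applies.

Let $\mu$ be the product of the minimizing laws in (4) at $t=\theta p_i$. By Markov's inequality, every ball of squared radius $(1+\varepsilon)\delta$ centered in $\Delta_a^N$ has mass at most

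$$
\exp\Big(\theta(1+\varepsilon)\delta-\sum_{i\le N}\varphi(\theta p_i)\Big).
$$

Take $\eta=\varepsilon\delta$ in Lemma 11, and then the supremum over $N$ and $\theta$.

**Upper bound.** Put $N=N_q(\varepsilon\delta)$ and $c=(1-8\varepsilon)\delta$. We construct a law $\rho$ on $\Delta_a^N$ such that, for every $z\in\Delta_a^N$,

$$
-\log\rho\{y:\|y-z\|^2\le c\}\le\log J:=(1+\varepsilon)\,\mathsf E_q\big((1-10\varepsilon)\delta\big)+K_{a,\varepsilon}\log\frac2\delta. \tag{11}
$$

This suffices. Given a law on pairs $(u,\kappa)$, put $z=(u+\kappa)/2$. By (11) and Fubini's theorem, some ball of squared radius $c$ contains $z$ with probability at least $1/J$. Conditional on that event,

$$
\operatorname{cov}=\operatorname{Var}\frac{u+\kappa}2-\operatorname{Var}\frac{u-\kappa}2\le c .
$$

Lemma 10 with $U=\Delta_a^N$ and $\eta=\varepsilon\delta$ then gives the theorem.

To prove (11), split the head into $L=\lceil1/\varepsilon\rceil$ blocks by residue modulo $L$. Let $\Phi_j$ and $\|\cdot\|_j^2$ be the contributions of block $j$ to $\Phi$ and to the squared norm. Since $\varphi(\theta p_i)$ is nonincreasing in $i$,

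$$
\Phi_j(\theta)\le\varepsilon\Phi(\theta)+\varphi(\theta). \tag{12}
$$

For integers $\theta\ge1$, let $\rho_{j,\theta}$ be the product over block $j$ of the maximizing laws in (4) at $t=\theta p_i$. Define

$$
\rho_j=\sum_{\theta\ge1}\frac{\rho_{j,\theta}}{\theta(\theta+1)},\qquad\rho=\bigotimes_j\rho_j .
$$

Fix $z$, and write $g_j(r)=-\log\rho_j\{\|y-z\|_j^2\le r\}\ge0$. The variable $V=\theta\|y-z\|_j^2$ lies in $[0,2\theta]$, and $\int e^{-V}d\rho_{j,\theta}\ge e^{-\Phi_j(\theta)}$. So some integer $k\in[1,2\theta+1]$ has

$$
e^{-(k-1)}\,\rho_{j,\theta}\{k-1\le V<k\}\ge\frac{e^{-\Phi_j(\theta)}}{2\theta+1}.
$$

With $r_{j,\theta}=k/\theta$, it follows that

$$
g_j(r_{j,\theta})+\theta r_{j,\theta}\le\Phi_j(\theta)+3\log3\theta. \tag{13}
$$

Set $r_{j,0}=2$, for which $g_j=0$. By (13), $r_{j,\theta}\to0$ as $\theta\to\infty$. Let $\theta\ge1$ be the least integer with $\sum_jr_{j,\theta}\le c$.

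Start from the values $r_{j,\theta-1}$ and replace them by $r_{j,\theta}$ one block at a time. Stop as soon as the sum is at most $c$. Call the resulting values $r_j$, and let $j_*$ be the last block changed. Then $\sum_jr_j>c-r_{j_*,\theta-1}$.

By (13), both available values $r$ in block $j$ satisfy $g_j(r)+(\theta-1)r\le\Phi_j(\theta)+3\log3\theta$. Sum this over the blocks, and use it once more to bound $(\theta-1)r_{j_*,\theta-1}$:

$$
-\log\rho\{\|y-z\|^2\le c\}\le\sum_jg_j(r_j)\le\Phi(\theta)-(\theta-1)c+\Phi_{j_*}(\theta)+3(L+1)\log3\theta .
$$

By (10) and (12), the right side is at most $(1+\varepsilon)\Phi(\theta)-\theta c+K'\log3\theta$, where $K'$ depends only on $a$ and $\varepsilon$. Finally,

$$
K'\log3\theta\le\varepsilon\theta\delta+K_{a,\varepsilon}\log\frac2\delta
\qquad\text{and}\qquad
1-9\varepsilon\ge(1+\varepsilon)(1-10\varepsilon).
$$

These give (11). ∎

## G. Proof of Theorem 7

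Write $k=a-1$.

**Lower bound.** Assume $70\delta<1$, since the claim is otherwise trivial, and let $\lambda$ be the water level of $70\delta$. Take

$$
Z=[0,1]^{N\times k},\qquad(z,y)=\sum_{i\le N}\frac{p_i}k\sum_{b\le k}z_{ib}y_{ib}.
$$

The policy $\kappa_y$ plays action $b\le k$ at head state $i$ with probability $y_{ib}/k$, and otherwise plays action $a$. The table $u_z$ has entries $z_{ib}$ and is zero elsewhere. The gain is $(z,y)$, as Lemma 11 requires. Let $\mu$ be uniform on $Z$.

Comparing a unit square with the centered disc of area one gives, for $t>0$ and real $y$,

$$
\Big(\int_0^1e^{-t(z-y)^2}dz\Big)^2\le\frac{1-e^{-t/\pi}}{t/\pi}\le\frac1{1+t/(2\pi)} .
$$

Apply Markov's inequality to $e^{-\theta\|z-y\|^2}$ with $\theta=2\pi ek/\lambda$. Every ball of squared radius $2\delta$ then has mass at most $\beta$, where

$$
\log\frac1\beta=\frac k2\sum_{i\le N}\log\Big(1+\frac{ep_i}\lambda\Big)-\frac{4\pi ek\delta}\lambda .
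$$

Use $\log(1+ex)\ge\log_+x+\min(1,x)$. Once the head contains every $p_i>\lambda$,

$$
\log\frac1\beta\ge k\,\mathsf W_q(70\delta)+\frac k{2\lambda}\Big(\sum_{i\le N}\min(p_i,\lambda)-8\pi e\,\delta\Big).
$$

Since $8\pi e<70$, the bracket is positive for a sufficiently large head. Apply Lemma 11 with $\eta=\delta$.

**Upper bound.** Put $\eta=\delta/9$, let $\lambda$ be its water level, and let $N=\#\{i:p_i>\lambda\}\ge1$. Then $N\lambda+T_N=\eta$. Take $U=[0,1]^{N\times a}$, and associate with each pair $(u,\kappa)$ the vectors $z_i\in\mathbb R^k$ given by

$$
z_{ib}=\tfrac12\big(u_{ib}-u_{ia}+k\,\kappa(b\mid i)\big),\qquad\|z_i\|_1\le k .
$$

Partition the range of $z_i$ by a cubic grid of side $s_i=\sqrt{\lambda/p_i}\le1$. The cubes that meet this range lie in the $\ell_1$-ball of radius $2k$, whose volume is $(4k)^k/k!\le(4e)^k$. The number of joint cells is therefore at most

$$
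J=(4e)^{kN}e^{k\,\mathsf W_q(\eta)} .
$$

Any law gives mass at least $1/J$ to some cell. Conditional on that cell,

$$
\operatorname{cov}=\sum_{i\le N}\frac{p_i}k\sum_{b\le k}\operatorname{Cov}\big(u_{ib}-u_{ia},\,k\kappa(b\mid i)\big)
\le\sum_{i\le N}\frac{p_i}k\sum_{b\le k}\operatorname{Var}z_{ib}\le\frac{N\lambda}4\le\eta .
$$

Lemma 10 with $c=\eta$ gives a test and a predictor at tolerance $\delta$, with

$$
\log m\le k\,\mathsf W_q(\eta)+KkN+K\log(2/\delta).
$$

For $A\ge1$, the water level of $\eta/A$ is at most $\lambda/A$. Hence $\mathsf W_q(\eta/A)\ge\mathsf W_q(\eta)+\frac N2\log A$, and a large universal $A$ absorbs the term $KkN$. ∎

## H. Proof of Corollary 8

1. For the uniform workload, $\mathsf E_q(\delta)=n\sup_t\{\varphi(t)-t\delta\}$. The supremum is finite and convex in $\delta>0$, hence continuous. In Theorem 6, let $n\to\infty$ and then $\varepsilon\downarrow0$.

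2. We have $0<A<\infty$ by (10) and positivity of $\varphi$. Monotonicity of $\varphi$ and comparison with integrals give $\Phi(\theta)\sim A(c\theta)^{1/\alpha}$, since any fixed number of initial terms contributes $O(\log\theta)$. Maximizing $A(c\theta)^{1/\alpha}-\theta\delta$ gives the displayed expression. The logarithmic terms in Theorem 6 are $O(\log\frac1\delta)$ and are negligible. For the second claim, the number $N$ of masses above the water level satisfies $\delta=\Theta(N^{1-\alpha})$ and $\mathsf W_q(\delta)=\Theta(N)$. Apply Theorem 7.

3. Here $\log\frac1\lambda\sim\log\frac1\delta$ and $\mathsf W_q(\delta)\sim\frac1{4\beta}\log^2\frac1\lambda$. Apply Theorem 7. ∎

# Appendix Module II. Theoretical positioning

**Capability envelopes.** The envelope, its decision-theoretic meaning, the inner–outer certificate and the head–tail split come from Liu [1]. The contribution here is the optimal probe exponent for general envelopes, together with procedures that attain it.

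**Polytope approximation.** Dudley [2] and Bronshtein and Ivanov [3] obtained the power $\delta^{-(d-1)/2}$ with dimension-dependent constants. Barvinok [4] gave bounds uniform in dimension for symmetric bodies. The closest result is that of Naszódi, Nazarov and Ryabogin [5]: for $\delta<1/2$, a body $C$ with centroid at the origin contains a polytope $I\supseteq(1-\delta)C$ with $e^{O(d)}\delta^{-(d-1)/2}$ vertices. Their proof uses the Blaschke–Santaló inequality and its reverse, and the factor $e^{O(d)}$ leaves the exponent undetermined at every fixed $\delta$. Huang and Rudelson [6] give lower bounds for coarse approximation of nonsymmetric bodies.

Theorem 3 replaces $e^{O(d)}$ by $e^{o(d)}$ for every fixed $\delta\in(0,1)$. It controls an outer polytope at the same time, and it needs only oracle access. Theorem 4 shows that the resulting exponent is optimal.

There are three qualifications. The center in Theorem 3 is chosen by the procedure. The bound of [5] is stronger when $d$ is fixed and $\delta\to0$. We also make no optimality claim for an inner polytope alone, where [4] is stronger for symmetric bodies at very coarse accuracy.

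**Oracles and support functions.** Dadush's deterministic net constructions [7] approximate volume within $(1+\varepsilon)^d$ in time $2^{O(d)}(1+1/\varepsilon)^d$. They bound computation as well as queries, which we do not. Cornelissen, Apers and Gribling [8] treat volume queries in fixed dimension, and [11, 12] treat noisy support functions in fixed dimension. Answering as a ball and hiding an unqueried cap, as in Section D, follows Elekes [9] and Bárány and Füredi [10].

**Correlation and entropy.** Spending entropy to reduce covariance is the theme of Eldan's measure decompositions [13]. Cross-differences such as $G$ are used to bound the bias of entropic optimal transport in [14]. Lemma 5 differs from both in depending only on the trace of the cross-covariance, and in controlling a Rényi divergence of order greater than one. The first feature removes the geometry of the body, and the second converts the estimate into a probe count.

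**Other borrowed tools.** Quantizing the sum of a point and its normal is the device of [2, 3]. Lemma 9 uses Csiszár's Pythagorean inequality [15]. The rounding step is the barycentric-spanner construction of Awerbuch and Kleinberg [16], and the episode simulation uses smoothed gradients as in [17]. Reverse water-filling is due to Kolmogorov [18]. The function $\mathsf E_q$ is a weighted worst-source rate–distortion function in the spirit of Berger [19], and the block argument in Section F is of Shapley–Folkman type.

## References

1. Y. Liu. LLM Capability Limits: Static Emergence and Dynamic Boundary Control. arXiv:2608.01548, 2026.
2. R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.
3. E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16, 1975.
4. A. Barvinok. Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.*, 2014.
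5. M. Naszódi, F. Nazarov and D. Ryabogin. Fine approximation of convex bodies by polytopes. *Amer. J. Math.* 142, 2020.
6. H. Huang and M. Rudelson. Hardness of approximation of centered convex bodies by polytopes. arXiv:2602.23034, 2026.
7. D. Dadush. A deterministic polynomial space construction for ε-nets under any norm. arXiv:1311.6671, 2013.
8. A. Cornelissen, S. Apers and S. Gribling. How to compute the volume in low dimension? arXiv:2503.02207, 2025.
9. G. Elekes. A geometric inequality and the complexity of computing volume. *Discrete Comput. Geom.* 1, 1986.
10. I. Bárány and Z. Füredi. Computing the volume is difficult. *Discrete Comput. Geom.* 2, 1987.
11. R. J. Gardner, M. Kiderlen and P. Milanfar. Convergence of algorithms for reconstructing convex bodies and directional measures. *Ann. Statist.* 34, 2006.
12. A. Guntuboyina. Optimal rates of convergence for convex set estimation from support functions. *Ann. Statist.* 40, 2012.
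13. R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* 176, 2020.
14. G. Peyré, C. Poon and O. Tron. Second-order geometry of optimal transport: cost identifiability and stability. arXiv:2604.22670, 2026.
15. I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3, 1975.
16. B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74, 2008.
17. A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.
18. A. N. Kolmogorov. On the Shannon theory of information transmission in the case of continuous signals. *IRE Trans. Inform. Theory* 2, 1956.
19. T. Berger. The source coding game. *IEEE Trans. Inform. Theory* 17, 1971.
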